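\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\los}{\lambda_{\mathrm{os}}}
\newcommand{\Ton}{T_{\mathrm{on}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\mb}{\mathbf}
\newcommand{\al}{\boldsymbol{\alpha}}

\begin{document}

\title{A Short Proof of the Age of Information Formula for
Non-Terrestrial Networks with Energy Harvesting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Pappas, Jin, and Yang gave a matrix formula for the time-average
Age of Information (AoI) of an energy-harvesting source that probes an
intermittent satellite link before transmitting. We give a simpler
proof. As in their model, harvests and update attempts are Poisson, the
buffer is finite and can hold the energy for one update, and the link
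alternates between independent on and off periods, the latter being
exponential. We follow the mean age, split by energy level, through one
off period and one on period. It must return to its starting value,
which gives one linear equation, and the formula follows from a single
multiplication. The proof needs no supplementary variable, hazard rate,
first-passage equation, or conversion of age into waiting time. It also
shows that the time average converges almost surely from every initial
energy level, and it covers every on-period density with finite mean.
\end{abstract}

\section{Introduction}

A sensor beyond the reach of terrestrial networks can report through
low Earth orbit (LEO) satellites, but only while one is in view. If it
lives on harvested energy, it must also wait for its buffer to charge.
The Age of Information (AoI), which is the age of the newest report
held by the destination, records the combined cost of the two waits.

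Two features make the AoI of such a sensor hard to compute. First, an
attempt costs more energy when the link is on than when it is off, so
the buffer and the link are dependent. Second, the length of a
satellite pass is not exponential, so the link state and the energy
level do not form a Markov chain.

Zhao, Pappas, Jin, and Yang \cite[Theorem~1]{zhao} obtained an exact
formula for the time-average AoI in this setting. Their derivation has
four stages. It adds the elapsed on time to the state and describes the
end of a pass by a hazard rate. It finds the time-stationary law of the
enlarged process. It replaces the mean age by the mean wait for the
next update \cite[Eq.~(26)]{zhao}. Finally, it obtains that wait from
first-passage equations. The replacement, the existence of the time
average, and the invertibility of the matrix in the formula are used
there without proof.

We show that all four stages can be dropped. The age itself obeys a
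linear rule over each period, so it is enough to balance its mean over
one cycle. The formula is that of \cite{zhao}, and our contribution is
the proof.

\subsection{Related Work}

Sinha \emph{et al.} \cite{sinha} studied the AoI of a server with
exponential on and off periods. Lu \emph{et al.} \cite{lu} derived an
on-off model from satellite geometry and computed its AoI, without an
energy constraint, from the first two moments of the time between
updates. Zhao \emph{et al.} \cite{zhao} added the energy buffer and the
probe. Theirs is the only earlier derivation of the formula that we
know of, and we keep their model and matrices.

The device of splitting the mean age by discrete state and balancing it
comes from the stochastic hybrid systems method of Yates and Kaul
\cite{yates}. That method assumes a finite continuous-time Markov
chain. Maatouk \emph{et al.} \cite{maatouk} extended it to
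age-dependent rates. Embedded epochs have been used to handle general
service times in AoI analysis by Kesidis \emph{et al.} \cite{kesidis},
and by Cao \cite{cao}, who propagates age transforms from one departure
to the next in a slotted queue. Our balance is the Yates--Kaul balance
taken over a whole on-off cycle.

For convergence we use an input pattern that erases the past. This is a
renovating event in the sense of Borovkov and Foss \cite{borovkov}, and
the resulting construction is also known as coupling from the past
\cite{propp}. We prove the elementary case that we need.

\subsection{Contributions}

All statements concern the on-off model of Section~\ref{sec:model}.
\begin{itemize}
\item We derive the formula of \cite[Theorem~1]{zhao} from one linear
balance equation. No result of \cite{zhao} is used in the proof.
\item We obtain, from the single observation that a full buffer forgets
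its past, the almost-sure convergence of the time average, the
uniqueness of the stationary energy law, and the required
invertibility.
\item We allow any on-period density with finite mean. The satellite
pass density and its exponential approximation are then instances of
one theorem.
\end{itemize}

\section{System Model}\label{sec:model}

This section recalls the link, the source, and the metric of
\cite{zhao}.

\subsection{Network Configuration}

The link alternates between off and on periods. Off periods are
exponential with rate $\los>0$. On periods are distributed as a
positive random variable $\Ton$ with density $f$, survival function
$\bar F(t)=\Pr(\Ton>t)$, and finite mean. A \emph{cycle} is an off
period together with the on period that follows it. Its length $L$ has
mean
\[
\E[L]=1/\los+\E[\Ton].
\]

Energy units are harvested at the points of a Poisson process of rate
$\xi>0$. They are kept in a buffer of capacity $B<\infty$, and a unit
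that finds the buffer full is lost. We call the number $E(t)$ of stored
units the \emph{level}.

\subsection{Packet Transmissions}

Attempts occur at the points of a Poisson process of rate $\mu>0$. The
two Poisson processes and all period lengths are independent. A probe
costs one unit and a payload costs $N$ units, where $B\ge N+1$. An
attempt is skipped if the level is below $N+1$. Otherwise its effect is
decided by the link state at that instant. If the link is off, one unit
is spent on the probe. If it is on, $N+1$ units are spent, and we call
the attempt an \emph{update}. An update carries the current time stamp
and is delivered after a fixed delay $3D$.

The system starts at the beginning of an off period, with an arbitrary
level and an arbitrary finite age.

\subsection{Performance Metric}

Let $\delta(t)$ be the time since the last update, which we call the
\emph{age}. Once the first update has been delivered, the AoI at the
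destination is $\Delta(t)=3D+\delta(t-3D)$. The quantity to be found is
\begin{equation}\label{eq:metric}
\bar\Delta=\lim_{t\to\infty}\frac1t\int_0^t\Delta(s)\,ds .
\end{equation}

\section{Analysis of AoI in the Satellite Link}

We first recall the satellite instance of the model. We then describe
the energy dynamics over a cycle and give the formula with two special
cases.

\subsection{On and Off Periods of a LEO Constellation}

In \cite{lu,zhao}, satellites form a Poisson process of intensity
$\lambda$ on a sphere of radius $R_E+h$. The source sees a cap of
Earth-centered half-angle $\varphi_e<\pi/2$, which moves at angular
speed $\omega$. The cap sweeps area $2\omega(R_E+h)^2\sin\varphi_e$ per
unit time, so new satellites enter it at rate
\[
\los=2\omega\lambda(R_E+h)^2\sin\varphi_e .
\]
By the spherical Pythagorean theorem, a pass at angular offset $\Theta$
satisfies $\cos\varphi_e=\cos\Theta\cos(\omega\Ton/2)$. Those papers
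take $\Theta$ uniform on $[-\varphi_e,\varphi_e]$, which gives
\begin{equation}\label{eq:leo}
\bar F(t)=\frac1{\varphi_e}\arccos\frac{\cos\varphi_e}{\cos(\omega t/2)},
\qquad 0\le t\le\frac{2\varphi_e}{\omega},
\end{equation}
and $\bar F(t)=0$ afterwards. Independence of successive periods is a
modeling assumption there, as it is here. Our proof does not use the
form of \eqref{eq:leo}.

\subsection{Energy Dynamics over One Cycle}

Vectors and matrices are indexed by the levels $0,\dots,B$. We write
$\mb 1$ for the column of ones and $\ind$ for an indicator.

During an off period the level is a Markov chain with generator
$\mb Q_0$, and during an on period it has generator $\mb Q_1$. Let
$\mb C$ be the matrix whose nonzero entries are
\begin{align*}
[\mb C]_{e,e+1}&=\xi\qquad(e<B),\\
[\mb C]_{e,e}&=-\xi\,\ind(e<B)-\mu\,\ind(e\ge N+1).
\end{align*}
For each $e\ge N+1$, adding $\mu$ to entry $(e,e-1)$ of $\mb C$ gives
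$\mb Q_0$, and adding $\mu$ to entry $(e,e-N-1)$ instead gives
$\mb Q_1$. Thus $\mb C$ is $\mb Q_1$ with the update jumps deleted, and
$[e^{\mb Ct}]_{e,j}$ is the probability of moving from $e$ to $j$ in
$t$ units of on time with no update.

Put $\mb R=(\los\mb I-\mb Q_0)^{-1}=\int_0^\infty e^{-\los t}e^{\mb Q_0t}dt$.
The level has transition matrices
\[
\mb P_0=\los\mb R,\qquad \mb P_1=\int_0^\infty f(t)e^{\mb Q_1t}dt
\]
over a whole off period and a whole on period, respectively. With
$\mb J(t)=\int_0^te^{\mb Q_1a}e^{\mb C(t-a)}da$, define
\begin{equation}\label{eq:averages}
\begin{aligned}
\mb A&=\int_0^\infty\! f(t)e^{\mb Ct}dt, &
\mb b&=\int_0^\infty\!\bar F(t)e^{\mb Ct}\mb 1\,dt,\\
\mb H&=\int_0^\infty\! f(t)\mb J(t)\,dt, &
\mb c&=\int_0^\infty\!\bar F(t)\mb J(t)\mb 1\,dt .
\end{aligned}
\end{equation}
Since $\mb C$ is triangular with negative diagonal, $e^{\mb Ct}$ decays
exponentially and $\mb J$ is bounded. As $\E[\Ton]<\infty$, all four
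integrals are finite.

The following lemma reduces \eqref{eq:metric} to a mean over one cycle.

\begin{lemma}\label{lem:reset}
Exactly one probability vector $\al$ satisfies
$\al=\al\mb P_0\mb P_1$, and $\los\mb I-\mb Q_0-\los\mb A$ is
invertible. The system has a stationary run, in which the level and the
age have the same joint law at the start of every cycle. At those
instants the level has law $\al$ and the age has finite mean. If $Y$ is
the integral of $\delta$ over one cycle of this run, then from every
initial state, almost surely,
\begin{equation}\label{eq:ratio}
\bar\Delta=\E[Y]/\E[L]+3D .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:reset}.
\end{IEEEproof}

\subsection{The Time-Average AoI}

It remains to find $\E[Y]$. The result is as follows.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, from every initial state, the
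limit \eqref{eq:metric} exists almost surely and equals
\begin{equation}\label{eq:main}
\bar\Delta=\mb S^0\mb u+\los\mb S^0\int_0^\infty e^{\mb Q_1a}\mb w_1(a)\,da+3D,
\end{equation}
where $\mb S^0=\al\mb R/\E[L]$ and
\begin{align}
\mb u&=-(\mb Q_0-\los\mb I+\los\mb A)^{-1}(\mb 1+\los\mb b),\label{eq:u}\\
\mb w_1(a)&=\int_a^\infty e^{\mb C(t-a)}\big(\bar F(t)\mb 1+f(t)\mb u\big)\,dt.\label{eq:w}
\end{align}
The integral in \eqref{eq:main} equals $\mb c+\mb H\mb u$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:balance}.
\end{IEEEproof}

Under \eqref{eq:leo}, the integrals in \eqref{eq:averages},
\eqref{eq:main}, and \eqref{eq:w} stop at $2\varphi_e/\omega$, and
\eqref{eq:main} is exactly \cite[Theorem~1]{zhao}.

\begin{remark}
The matrix $\mb J(t)$ is the upper right block of
$\exp\big(t\big[\begin{smallmatrix}\mb Q_1&\mb I\\ \mb 0&\mb C\end{smallmatrix}\big]\big)$
\cite{vanloan}. Evaluating the formula therefore requires only single
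integrals of this one matrix exponential.
\end{remark}

The two special cases treated in \cite{zhao} follow by substitution.

\begin{corollary}
Suppose that energy is unlimited, so that every attempt in an on period
is an update. With $\mathcal L=\E[e^{-\mu\Ton}]$, almost surely,
\[
\bar\Delta=\frac1\mu+\frac1{1+\los\E[\Ton]}
\left(\frac1\mu+\frac1{\los(1-\mathcal L)}\right)+3D .
\]
\end{corollary}
\begin{IEEEproof}
Both appendices apply with a single level, $\mb Q_0=\mb Q_1=0$, and
$\mb C=-\mu$, if a cycle is called resetting when its on period
contains an attempt. Then $\mb A=\mathcal L$,
$\mb H=\mb b=(1-\mathcal L)/\mu$, and $\mb c=(\E[\Ton]-\mb b)/\mu$.
Hence $\mb u=1/\mu+1/(\los(1-\mathcal L))$ and
$\mb c+\mb H\mb u=\E[L]/\mu$. Finally, $\los\mb S^0=1/\E[L]$.
\end{IEEEproof}

\begin{corollary}
If $\Ton$ is exponential with rate $\lambda_1$, put
$\mb K=\lambda_1\mb I-\mb C$. Then, almost surely,
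\[
\bar\Delta=\mb S^0\mb u+\los\mb S^0(\lambda_1\mb I-\mb Q_1)^{-1}
\mb K^{-1}(\mb 1+\lambda_1\mb u)+3D,
\]
where
$\mb u=-\big(\mb K(\mb Q_0-\los\mb I)+\los\lambda_1\mb I\big)^{-1}(\mb K+\los\mb I)\mb 1$.
\end{corollary}
\begin{IEEEproof}
Here $\mb A=\lambda_1\mb K^{-1}$ and $\mb b=\mb K^{-1}\mb 1$. Since
$\mb J$ is a convolution,
$\mb H=\lambda_1(\lambda_1\mb I-\mb Q_1)^{-1}\mb K^{-1}$ and
$\mb c=\mb H\mb 1/\lambda_1$. Insert these in Theorem~\ref{thm:main}.
\end{IEEEproof}

The expression for $\mb u$ in \cite[Eq.~(34)]{zhao} has $\mb Q_1$ in
place of $\mb Q_0$. This appears to be a misprint, and it does not
affect their Theorem~1.

\section{Numerical Results and Discussions}

We check the theorem on an instance that can be solved exactly in a
second way. Take $N=1$, $B=2$, $\xi=\mu=\los=1$, and exponential on
periods of mean $1$. Then
\begin{gather*}
\mb S^0=\tfrac1{62}(4,14,13),\qquad
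\mb u=\big(\tfrac{16}3,\tfrac92,4\big)^{\mathsf T},\\
\mb S^0\mb H=\tfrac1{248}(16,30,39),\qquad \mb S^0\mb c=\tfrac{85}{248},
\end{gather*}
and Theorem~\ref{thm:main} gives $\bar\Delta=755/186+3D$.

In this instance every update leaves the link on and the buffer empty.
The gaps $X$ between updates are therefore independent copies of the
absorption time of a chain with six transient states. Its moments are
$\E[X]=31/6$ and $\E[X^2]=755/18$. The renewal formula gives the mean
age $\E[X^2]/(2\E[X])=755/186$, in agreement.

This second method depends on updates being renewal epochs. In general
they are not, because an update leaves behind a random level and a
partly elapsed pass. At the start of a period there is no elapsed time
to record, which is why a balance taken there is finite-dimensional.

\section{Conclusion}

For Poisson harvests and attempts, a finite buffer with $B\ge N+1$, and
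independent on and off periods with exponential off times, the AoI
formula of Zhao \emph{et al.} follows from balancing the mean age over
one cycle. It holds almost surely, for any on-period density with
finite mean. How closely independent periods describe a real
constellation is a separate question, which we have not addressed.

\appendices

\section{Proof of Lemma~\ref{lem:reset}}\label{app:reset}

Let $Z_n$ be the input of cycle $n$, that is, its two lengths and its
harvest and attempt times measured from its start. The $Z_n$ are
independent and identically distributed (i.i.d.). Extend them to all
$n\in\mathbb Z$, with cycle $0$ starting at time $0$.

Call a cycle \emph{resetting} if its on period contains $B$ harvests in
a row followed by an attempt. This event depends only on $Z_n$ and has
probability $q>0$. The harvests fill the buffer, so the attempt is an
update, and it leaves level $B-N-1$ and age $0$ whatever came before.
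Hence two runs with the same inputs agree after a resetting cycle.

\emph{Stationary run.} Define the level and age at time $t$ by starting
the system, in any state, at any resetting cycle that ends before $t$.
Such cycles exist almost surely, and the choices do not matter. The
path over cycle $n$ is then a fixed function of $(Z_n,Z_{n-1},\dots)$,
so this run is stationary. The age at time $0$ is at most the total
length of cycles $-1,-2,\dots$ up to and including the first resetting
one. Their number is a stopping time of mean $1/q$ for
$Z_{-1},Z_{-2},\dots$, so Wald's identity \cite{durrett} gives
$\E[\delta(0)]\le\E[L]/q$.

\emph{Matrices.} By stationarity, the law $\al$ of $E(0)$ satisfies
$\al=\al\mb P_0\mb P_1$. A run started from any other invariant law
keeps that law at the start of each cycle and eventually agrees with
the stationary run, so the two laws coincide. A resetting cycle
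contains an update, so $\mb A\mb 1\le(1-q)\mb 1$. Thus $\mb A\mb P_0$
is nonnegative with row sums below $1$, and
\[
\los\mb I-\mb Q_0-\los\mb A=(\mb I-\mb A\mb P_0)\mb R^{-1}
\]
is invertible.

\emph{Time average.} Birkhoff's theorem \cite{durrett} states that the
averages of a nonnegative measurable function along the shifts of an
i.i.d.\ sequence converge almost surely to its mean. Apply it to the
length $L_k$ of cycle $k$ and to the integral $Y_k$ of $\delta$ over
that cycle. For $t$ in cycle $n\ge1$,
\[
\frac{Y_0+\dots+Y_{n-1}}{L_0+\dots+L_n}\le\frac1t\int_0^t\delta(s)\,ds
\le\frac{Y_0+\dots+Y_n}{L_0+\dots+L_{n-1}},
\]
and both bounds tend to $\E[Y]/\E[L]$. Every run agrees with the
stationary one after a finite time, and $\Delta(t)=3D+\delta(t-3D)$ for
large $t$. This proves \eqref{eq:ratio}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:balance}

Work in the stationary run. The \emph{age vector} at an instant is the
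row with entries $\E[\delta\,\ind(\text{level}=e)]$. Let $\mb z$ and
$\mb x$ be the age vectors at the start of an off period and of an on
period. They are finite by Lemma~\ref{lem:reset}. The level laws at
these instants are $\al$ and $\mb p=\al\mb P_0=\los\al\mb R$.

In each period, measure time $t$ from its start and condition on its
length, which is at least $t$. The inputs of the period are independent
of the level and age at its start. The age vector at time $t$ will not
depend on the length. Integrating it against the density of the length
gives the age vector at the end of the period. Integrating the sum of
its entries against the survival function gives the mean of the
period's share, $Y_{\mathrm{off}}$ or $Y_{\mathrm{on}}$, of $Y$.

\emph{Off period.} There is no update, so the age vector at time $t$ is
$(\mb z+t\al)e^{\mb Q_0t}$. The density is $\los e^{-\los t}$, which is
$\los$ times the survival function. Using
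$\int_0^\infty te^{-\los t}e^{\mb Q_0t}dt=\mb R^2$, we get
\begin{equation}\label{eq:off}
\mb x=(\los\mb z+\mb p)\mb R,\qquad \los\E[Y_{\mathrm{off}}]=\mb x\mb 1 .
\end{equation}

\emph{On period.} On every path,
\begin{align*}
\delta(t)={}&\delta(0)\,\ind\big(\text{no update in }(0,t]\big)\\
&+\int_0^t\ind\big(\text{no update in }(a,t]\big)\,da .
\end{align*}
The level at time $a$ has law $\mb pe^{\mb Q_1a}$. Multiplying by
$\ind(E(t)=e)$ and taking expectations therefore shows that the age
vector at time $t$ is $\mb xe^{\mb Ct}+\mb p\mb J(t)$. The period ends
where the next off period starts, so by stationarity and
\eqref{eq:averages},
\begin{equation}\label{eq:on}
\mb z=\mb x\mb A+\mb p\mb H,\qquad \E[Y_{\mathrm{on}}]=\mb x\mb b+\mb p\mb c .
\end{equation}

\emph{Balance.} Eliminating $\mb z$ from \eqref{eq:off} and
\eqref{eq:on} gives
\[
\mb x(\los\mb I-\mb Q_0-\los\mb A)=\mb p(\mb I+\los\mb H).
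\]
Multiply on the right by $\mb u$. By \eqref{eq:u}, the left side
becomes $\mb x(\mb 1+\los\mb b)$. Hence
\begin{align*}
\los\E[Y]&=\mb x(\mb 1+\los\mb b)+\los\mb p\mb c\\
&=\mb p\big(\mb u+\los(\mb c+\mb H\mb u)\big).
\end{align*}
Since $\mb p=\los\E[L]\,\mb S^0$, equation \eqref{eq:ratio} now reads
\[
\bar\Delta=\mb S^0\mb u+\los\mb S^0(\mb c+\mb H\mb u)+3D .
\]
This is \eqref{eq:main}, because exchanging the integrals over $a$ and
$t$ gives
\begin{align*}
\int_0^\infty\! e^{\mb Q_1a}\mb w_1(a)\,da
&=\int_0^\infty\!\mb J(t)\big(\bar F(t)\mb 1+f(t)\mb u\big)dt\\
&=\mb c+\mb H\mb u .
\end{align*}
\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{zhao}
F.~Zhao, N.~Pappas, S.~Jin, and H.~H. Yang, ``Age of information in
non-terrestrial networks with energy harvesting,'' arXiv:2608.02485,
2026.

\bibitem{sinha}
A.~Sinha, P.~D. Mankar, N.~Pappas, and H.~S. Dhillon, ``Age of
information with on-off service,'' in \emph{Proc. IEEE Inf. Theory
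Workshop}, 2023, arXiv:2212.04106.

\bibitem{lu}
Y.~Lu, H.~H. Yang, N.~Pappas, G.~Geraci, C.~Ma, and T.~Q.~S. Quek,
``Analysis of age of information in non-terrestrial networks,''
arXiv:2310.03969, 2023.

\bibitem{yates}
R.~D. Yates and S.~K. Kaul, ``The age of information: Real-time status
updating by multiple sources,'' \emph{IEEE Trans. Inf. Theory},
vol.~65, no.~3, pp.~1807--1827, 2019.

\bibitem{maatouk}
A.~Maatouk, M.~Assaad, and A.~Ephremides, ``Age-aware stochastic hybrid
systems: Stability, solutions, and applications,'' arXiv:2109.03919,
2021.

\bibitem{kesidis}
G.~Kesidis, T.~Konstantopoulos, and M.~A. Zazanis, ``Age of information
without service preemption,'' arXiv:2104.08050, 2021.

\bibitem{cao}
D.~Cao, ``A recursive characterization of age of information in G/G/1/C
queues,'' arXiv:2612.28057, 2026.

\bibitem{borovkov}
A.~A. Borovkov and S.~G. Foss, ``Stochastically recursive sequences and
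their generalizations,'' \emph{Siberian Adv. Math.}, vol.~2, no.~1,
pp.~16--81, 1992.

\bibitem{propp}
J.~G. Propp and D.~B. Wilson, ``Exact sampling with coupled Markov
chains and applications to statistical mechanics,'' \emph{Random
Structures Algorithms}, vol.~9, pp.~223--252, 1996.

\bibitem{vanloan}
C.~F. Van~Loan, ``Computing integrals involving the matrix
exponential,'' \emph{IEEE Trans. Autom. Control}, vol.~23, no.~3,
pp.~395--404, 1978.

\bibitem{durrett}
R.~Durrett, \emph{Probability: Theory and Examples}, 5th~ed. Cambridge
University Press, 2019.

\end{thebibliography}

\end{document}
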